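# Quantiles of Heterogeneous Coefficients in Very Large Observed Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns inference on a quantile of $n$ deterministic unit-specific coefficients, each estimated from $T$ observations. Galvao, Hounyo and Lin (2026) obtain a normal limit with standard error of order $n^{-1/2}T^{-1/4}$ when $T^{1/2}\ll n\lesssim T^{3/2}$. We introduce a jackknife that extends this range without changing the centering or the standard error. For GMM first steps with $k$ bounded derivatives, it allows $n=o(T^{k-1/2})$. For analytic moment functions, it allows $\log n=o(T)$. The last condition is sharp: when it fails, no estimator attains a prescribed polynomial rate in $n$ over all such models, even under exact local balance. For smooth populations, we also dispense with local balance and obtain a normal limit at a faster rate.

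## 1. Introduction

How many units can a panel contain before errors in the unit-level estimates invalidate inference on their quantiles? Suppose an online marketplace records the last 400 orders of each seller and wants the upper quartile of the sellers' late-delivery probabilities. Adding sellers reduces the standard error of the estimated quartile. It does not reduce the bias caused by having only 400 orders per seller.

Galvao, Hounyo and Lin (2026), henceforth GHL, develop inference for such a quantile with the coefficients held fixed. Their Theorem 1 gives a normal limit around a deterministic center when $T^{1/2}\ll n\ll T^{3/2}$. Under a local balance condition, the center can be replaced by the target. Their Theorem 2 corrects the leading bias and allows $n=O(T^{3/2})$. To our knowledge, this is the widest range available for this target. For $T=400$, however, $T^{3/2}$ is only 8,000.

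This paper makes three contributions. First, we extend both conclusions of GHL's theorem to the following ranges, keeping their standard error.

| First step | GHL | Theorem 1 below |
|---|---|---|
| GHL's second-order expansion | $n=O(T^{3/2})$ | $n=o(T^{5/2})$ |
| GMM, three derivatives | $n=o(T^{3/2})$ | $n=o(T^{5/2})$ |
| GMM, $k\ge4$ derivatives | $n=O(T^{3/2})$ | $n=o(T^{k-1/2})$ |
| Analytic GMM | $n=O(T^{3/2})$ | $\log n=o(T)$ |

The estimator repeats the first step on random subsamples and reduces the smoothing variance by exactly the sampling variance that subsampling adds. It then extrapolates in the subsampling rate. No bias formula is needed.

Second, we show that $\log n=o(T)$ cannot be relaxed by any method. The obstruction arises already for means of three-valued outcomes in exactly balanced populations.

Third, we study coefficients generated by a smooth function on a grid, the model that GHL use to justify local balance in their application. Balance typically fails there once $n\gtrsim T^{3/2}$. With $\nu$ derivatives, we obtain a normal limit centered at the target for $T^{1/2}\ll n\ll T^{\nu-1/2}$. Its standard error is $o(n^{-1/2}T^{-1/4})$, so the rate improves even within GHL's range.

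These results draw on several lines of work. Jochmans and Weidner (2024) correct quantiles estimated from noisy draws when $n=o(T^4)$. Their target is a superpopulation quantile, estimated at the slower rate $n^{-1/2}$. Our combination of bandwidths in Section 5 follows their jackknife and that of Schucany and Sommers (1977). Adding noise and extrapolating it away is the SIMEX principle of Cook and Stefanski (1994), which Stefanski and Bay (1996) apply to finite-population distribution functions. Rates faster than $n^{-1/2}$ under vanishing noise also occur in shuffled regression (Durot and Mukherjee, 2024).

Extrapolation in the sample size is the higher-order jackknife of Schucany, Gray and Owen (1971); see Dhaene and Jochmans (2015), Jiao and Han (2020) and Koltchinskii (2022). Beyhum et al. (2026) obtain exponentially small bias for average effects in likelihood models. In our problem the function being estimated varies on the scale of the estimation error, so all terms of its Taylor expansion have the same order in $T$. The variance adjustment is what makes extrapolation work. Our lower bound combines moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with GHL's device of moving one coefficient inside a gap.

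Section 2 defines the estimator. Sections 3–5 present the three results, and Section 6 concludes. Appendix A treats GMM. Appendices B, C and D prove the theorems, propositions and lemmas, in that order.

## 2. Model and estimation

### 2.1 Model and target

Unit $i\le n$ has observations $Z_{i1},\dots,Z_{iT}$ and a deterministic scalar coefficient $\theta_i$. For fixed $\tau\in(0,1)$, the target is the order statistic $q_n=\theta_{(\lceil n\tau\rceil)}$. A first step provides $\hat\theta_i$ and an estimate $\hat\sigma_i$ of the asymptotic standard deviation $\sigma_i$ of $\sqrt T(\hat\theta_i-\theta_i)$. With $\hat s_i=\hat\sigma_i/\sqrt T$, GHL's estimator and standard error are
$$
\hat F(x)=\frac1n\sum_i\Phi\Big(\frac{x-\hat\theta_i}{\hat s_i}\Big),\qquad \hat q=\hat F^{-1}(\tau),\qquad
\widehat{\rm se}=\frac{\{\sum_i\Phi(-|\hat q-\hat\theta_i|/\hat s_i)^2\}^{1/2}}{n\hat F'(\hat q)}.
$$
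For $\lambda\ge2$, define
$$
H_{n,\lambda}(x)=\frac1n\sum_i\Phi\Big(\frac{\sqrt T(x-\theta_i)}{\sigma_i\sqrt\lambda}\Big).
$$
Write $H_n=H_{n,2}$ and $r_n=n^{-1/2}T^{-1/4}$. GHL's deterministic center is $\tilde q_n=H_n^{-1}(\tau)$.

### 2.2 Estimation

For $y\in[1,3/2]$, a *$y$-subsample* $S\subset\{1,\dots,T\}$ retains each index independently with probability $1/y$. Let $\hat\theta_{iS}$ and $\hat\sigma_{iS}$ be the first-step estimates computed on $S$. If $|S|<T/2$, use the full-sample estimates instead. Put
$$
\varphi_i(x,y,S)=\Phi\Big(\frac{\sqrt T(x-\hat\theta_{iS})}{\hat\sigma_{iS}\sqrt{\lambda-y}}\Big).\tag{1}
$$
In units of $\sigma_i^2/T$, estimation contributes variance about $y$ and smoothing contributes $\lambda-y$. The leading term of $E\varphi_i$ is therefore free of $y$. We will show that the rest is close to a polynomial in $y$ that vanishes at $y=0$.

To extrapolate to zero, fix an order $J\ge2$. For a function $f$ of $y$, set
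$$
\mathcal A_Jf=\sum_{j=0}^{2J-2}w_jf(y_j),\qquad y_j=1+\frac{j}{4J-4},\qquad w_j=\prod_{l\ne j}\frac{y_l}{y_l-y_j},
$$
and let $\mathcal A_1f=f(1)$. Then $\mathcal A_JP=P(0)$ for every polynomial $P$ of degree at most $m=2J-2$. Since $|w_j|\le(3m)^m/\{j!(m-j)!\}$, we have $\sum_j|w_j|\le(6e)^m$. Thus $\Lambda_J=17^{2J}$ bounds the absolute weight sums of both $\mathcal A_J$ and $\mathcal A_{J+1}$.

For each unit and node, draw $B$ $y_j$-subsamples $S_{ij1},\dots,S_{ijB}$, all independent of each other and of the data. Define
$$
\hat F_{J,\lambda}(x)=\frac1{nB}\sum_i\sum_j w_j\sum_{m=1}^B\varphi_i(x,y_j,S_{ijm}).\tag{2}
$$
In particular, $\hat F_{1,2}=\hat F$. The function (2) is continuous with limits 0 and 1, though it need not be monotone. Our estimator $\hat q_J$ is a solution of $\hat F_{J,2}(x)=\tau$ nearest to $\hat q$.

**Example 1.** In the marketplace, $\hat\theta_{iS}$ is the late-delivery frequency among the retained orders, and $\hat\sigma_{iS}$ is their truncated sample standard deviation. For $J=2$, the retention probabilities are $1$, $4/5$ and $2/3$, with weights $15$, $-24$ and $10$.

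## 3. Bias correction and asymptotics

### 3.1 Conditions

Throughout, $n,T\to\infty$. Positive constants $c,C,\rho,\epsilon$ do not depend on $i,n,T$, and $c,C$ may change between occurrences. Assumptions 1 and 3 are those of GHL.

**Assumption 1 (Local balance).** $H_n(q_n)-\tau=o(r_n)$.

**Assumption 2 (First-step expansion).** Observations are i.i.d. within units and independent across units, and $c\le\hat\sigma_{iS}\le C$. For each $i$, the following hold.

(i) There are elements $v_{it}=v_i(Z_{it})$ of a separable real Hilbert space with $Ev_{it}=0$ and $\|v_{it}\|\le C$.

(ii) There are functions $\vartheta_i,\varsigma_i$, holomorphic on the complex ball $\|z\|<\rho$ and real at real points, with $|\vartheta_i|\le C$, $c\le|\varsigma_i|\le C$, $\vartheta_i(0)=0$ and $\varsigma_i(0)=\sigma_i$. The variables $\psi_{it}=D\vartheta_i(0)v_{it}$ satisfy $E\psi_{it}^2=\sigma_i^2$.

(iii) Let $\bar v_{iS}$ be the mean of $v_{it}$ over $S$. Set $(\theta^\circ_{iS},\sigma^\circ_{iS})=(\theta_i+\vartheta_i(\bar v_{iS}),\varsigma_i(\bar v_{iS}))$ if $|S|\ge T/2$ and $\|\bar v_{iS}\|<\rho$, and $(\theta^\circ_{iS},\sigma^\circ_{iS})=(\theta_i,\sigma_i)$ otherwise. For every nonrandom $S$ with $|S|\ge T/2$,
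$$
E\big[T(\hat\theta_{iS}-\theta^\circ_{iS})^2+(\hat\sigma_{iS}-\sigma^\circ_{iS})^2\big]\le\Delta_T^2,\qquad e^{-T/36}\le\Delta_T\le CT^{-1/2}.
$$

The number $\Delta_T$ measures the accuracy of the expansion; its lower bound is only a normalization. Polynomials are holomorphic, so the assumption covers stochastic expansions of finite order. The second-order assumption behind GHL's Theorem 2, applied at sample size $|S|$, gives $\Delta_T=O(T^{-1})$, with $\vartheta_i(z)=z_1+z^\top D_iz/2$ and $\varsigma_i(z)=(\sigma_i^2+z_2)^{1/2}$ in their notation. For GMM, Proposition 2 gives $\Delta_T=O(T^{-(k-1)/2})$ with $k$ derivatives and $\Delta_T=O(e^{-cT})$ under analyticity.

**Assumption 3 (Local counts).** $n/\sqrt T\to\infty$. In large samples, each of $[q_n-T^{-1/2},q_n)$ and $(q_n,q_n+T^{-1/2}]$ contains between $cn/\sqrt T$ and $Cn/\sqrt T$ coefficients. Moreover, $\#\{i:|\theta_i-q_n|\le x\}\le Cnx$ for $T^{-1/2}\le x\le\epsilon$.

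### 3.2 Main theory

**Proposition 1 (Bias and stability).** Suppose Assumption 2 holds, and fix $\gamma\in(0,1/2)$ and $\eta_0\in(0,1)$. Let $J=o(T)$, $2\le\lambda\le(T/J)^{1-\eta_0}$ and $b=\sqrt{\lambda/T}$. Let $x_n$ be deterministic, with
$$
\frac1n\sum_i e^{-c(x_n-\theta_i)^2/b^2}=O(b)\quad\text{for every }c>0.\tag{3}
$$
Then, writing $D=\hat F_{J,\lambda}-\hat F_{1,\lambda}$,
$$
E\hat F_{J,\lambda}(x_n)-H_{n,\lambda}(x_n)=O\big(b\{(J/T)^{\gamma J}+\Lambda_J\Delta_T\}\big),\tag{4}
$$
$$
\operatorname{Var}D(x_n)=O\big(n^{-1}\{bT^{-2\gamma}+b\Lambda_J^2/(B\lambda)+\Lambda_J^2\Delta_T^2\}\big),\tag{5}
$$
$$
E\sup_{|x-x_n|\le b}|D'(x)|=O\big(T^{-\gamma}+\Lambda_JB^{-1/2}+\Lambda_J\Delta_T\big).\tag{6}
$$

The exponentially large factor $\Lambda_J$ multiplies only the simulation error and the first-step remainder. It does not multiply the main sampling error. This is why $J$ can grow without increasing the asymptotic variance.

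**Theorem 1 (Normal approximation).** Suppose Assumptions 2 and 3 hold, together with one of the following.

(a) For some $K\ge1$, $\Delta_T=O(T^{-K/2})$ and $n=o(T^{K+1/2})$. The order $J>K$ is fixed and $B\to\infty$.

(b) $\Delta_T=O(e^{-cT})$ and $\log n=o(T)$. The order is $J=\lceil2\log n/\log(T/\log n)\rceil$ and $B/\Lambda_J^2\to\infty$.

Then $\widehat{\rm se}\asymp_p n^{-1/2}T^{-1/4}$ and
$$
\frac{\hat q_J-\tilde q_n}{\widehat{\rm se}}\Rightarrow N(0,1).
$$
If Assumption 1 also holds, then $(\hat q_J-q_n)/\widehat{\rm se}\Rightarrow N(0,1)$.

In case (b), $\Lambda_J=n^{o(1)}$, so $n^{1+o(1)}$ first-step fits suffice. If $n$ is polynomial in $T$, then $J$ is bounded and any $B\to\infty$ will do. The theorem holds along every sequence of models with common constants, and hence uniformly over such models.

Local balance is possible throughout this range. For instance, GHL's reflected-pair arrays have $H_n(q_n)-\tau=O(n^{-1}+e^{-cT})$. The condition does become more demanding as $n$ grows, and Section 5 offers an alternative.

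## 4. Beyond the growth range: an impossibility result

For $a>0$, let $\mathcal F_a$ consist of the models with the following properties:

- The outcomes $Z_{it}\in\{-1,0,1\}$ are i.i.d. within units and independent across units, with means $\theta_i$ and variances $\sigma_i^2\ge a$.
- The counts in Assumption 3 hold with $c=1/2$, $C=3$ and $\epsilon=1/4$.
- Balance is exact: $H_n(q_n)=\tau$.

The sample mean is an analytic GMM estimator. Theorem 1(b) therefore applies to every $\mathcal F_a$ when $n/\sqrt T\to\infty$ and $\log n=o(T)$.

**Theorem 2 (Necessity of $\log n=o(T)$).** Suppose $\liminf(\log n)/T>0$. For every $\varepsilon>0$, there is $a>0$ such that every estimator $\check q$ satisfies
$$
\liminf\ \sup_{\mathcal F_a}P\{|\check q-q_n|\ge n^{-\varepsilon}\}\ge\tfrac12.
$$
Moreover, every interval $I$ with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal F_a$ satisfies $\liminf\sup_{\mathcal F_a}P\{|I|\ge n^{-\varepsilon}\}\ge1-2\alpha$.

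If $(\log n)/T\not\to0$, the theorem applies along a subsequence. Hence, given $n/\sqrt T\to\infty$, the rate $r_n$ is attainable on every class $\mathcal F_a$ if and only if $\log n=o(T)$. GHL's impossibility result concerns the failure of local balance, whereas here balance holds exactly.

## 5. Smooth populations: inference without local balance

**Assumption 4 (Smooth population).** Let $p_i=(i-1/2)/n$. For an integer $\nu\ge2$, there are fixed $\theta(\cdot),\sigma(\cdot)\in C^\nu[0,1]$ with $\sigma(\cdot)>0$ and
$$
|\theta_i-\theta(p_i)|+|\sigma_i-\sigma(p_i)|\le C/n.
$$
Let $q$ be the $\tau$-quantile of $\theta(U)$ for $U$ uniform on $[0,1]$. The set $\mathcal P=\{p:\theta(p)=q\}$ is a finite subset of $(0,1)$ on which $\theta'\ne0$.

For $\nu=2$, this contains the model in GHL's Section SE.1. Expansion (9) below shows that $H_n(q_n)-\tau$ generally has a term of order $T^{-1}$. That term violates local balance when $n\gtrsim T^{3/2}$.

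Choose a bandwidth $b$, and put $\lambda=Tb^2$, $L=\lceil\nu/2\rceil$ and $c_l=(-1)^{l-1}\binom Ll$. Define
$$
\hat F_{\rm S}=\sum_{l=1}^Lc_l\hat F_{\nu,l\lambda},\qquad \mathcal K(z)=\sum_{l=1}^Lc_l\Phi(z/\sqrt l).
$$
Let $\hat q_{\rm S}$ be a solution of $\hat F_{\rm S}(x)=\tau$ nearest to $\hat q$. With $z_i=(\hat q-\hat\theta_i)/(b\hat\sigma_i)$, set
$$
\widehat{\rm se}_{\rm S}=\frac{\{\sum_i\mathcal K'(z_i)^2\}^{1/2}}{\sum_i\hat s_i^{-1}\mathcal K'(z_i)}.
$$
The positions $p_i$ are not used and need not be observed.

**Theorem 3 (A faster normal limit).** Suppose Assumptions 2 and 4 hold, $\Delta_T=O(T^{-(\nu-1)/2})$, $B\to\infty$, and
$$
\sqrt T\,b\to\infty,\qquad Tb/n\to0,\qquad nTb^{2\nu+1}\to0.\tag{7}
$$
Then
$$
\frac{\hat q_{\rm S}-q_n}{\widehat{\rm se}_{\rm S}}\Rightarrow N(0,1),\qquad \widehat{\rm se}_{\rm S}\asymp_p(nTb)^{-1/2}=o(n^{-1/2}T^{-1/4}).
$$

A bandwidth satisfying (7) exists exactly when $T^{1/2}\ll n\ll T^{\nu-1/2}$. If also $n\gtrsim T^{\nu/(\nu+1)}$, the standard error can be brought within any diverging factor of $(nT)^{-\nu/(2\nu+1)}$. This is the familiar pointwise regression rate for $nT$ observations with known positions (Stone, 1980). For $n=T$, GHL's rate $T^{-3/4}$ becomes nearly $T^{-4/5}$ when $\nu=2$, and the exponent approaches one as $\nu$ grows.

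## 6. Conclusion

Normal inference on observed-population quantiles extends far beyond $n\asymp T^{3/2}$. For analytic first steps, the boundary is $\log n=o(T)$. In smooth populations, local balance can be dropped and the rate improved.

These results are asymptotic. Like GHL's bias correction, they use i.i.d. observations within units and bounded influence terms. The extrapolation weights are large even for small $J$, so many subsamples may be needed. We have not studied finite-sample performance.

## Appendix A. First-step conditions for GMM

Let $\theta_i=a^\top\beta_i$ for a fixed vector $a$, where $m_i(\beta)=Eg_i(Z_{it},\beta)$ vanishes at $\beta_i$. Dimensions are fixed. On a sample $S$, the estimator minimizes $\bar g_i(\beta)^\top W_i\bar g_i(\beta)$ over a fixed compact set $\mathcal B$, with $W_i$ deterministic and symmetric. Put
$$
G_i=\partial m_i(\beta_i),\qquad A_i=(G_i^\top W_iG_i)^{-1}G_i^\top W_i,\qquad \sigma_i^2=a^\top A_i\operatorname{Var}\{g_i(Z_{it},\beta_i)\}A_i^\top a.
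$$
The estimate $\hat\sigma^2_{iS}$ is the sample version of $\sigma_i^2$, truncated to $[c/2,2C]$. It is set to $c/2$ if the sample version of $G_i^\top W_iG_i$ has an eigenvalue below $c/2$.

**Proposition 2.** Let observations be i.i.d. within units and independent across units. Suppose that, uniformly in $i,n,T$ and for some $\delta>0$ and integer $k\ge2$:

(i) $\mathcal B$ contains the ball of radius $\delta$ around $\beta_i$;

(ii) $m_i^\top W_im_i$ is bounded away from zero on $\mathcal B$ outside each ball of fixed radius around $\beta_i$;

(iii) $\sigma_i^2$ and the eigenvalues of $W_i$ and $G_i^\top W_iG_i$ lie in $[c,C]$;

(iv) $g_i(Z_{it},\cdot)$ has continuous derivatives of orders $0,\dots,k$, bounded by $C$, on the $\delta$-neighborhood of $\mathcal B$.

Then Assumption 2 holds with $\Delta_T=O(T^{-(k-1)/2})$. If, in addition, $g_i(Z_{it},\cdot)$ extends holomorphically, with bound $C$, to a complex polydisc of fixed radius around $\beta_i$, then it holds with $\Delta_T=O(e^{-cT})$.

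The cases $k=3$ and $k=4$ are GHL's primitive conditions. The analytic case covers linear IV, logit, probit and Poisson moment functions with bounded data.

## Appendix B. Proofs for the main theorems

We use the following inequality of Pinelis (1994). If $X_1,\dots,X_T$ are independent centered elements of a separable Hilbert space with $\|X_t\|\le M$, then
$$
P\Big\{\Big\|\sum_tX_t\Big\|\ge s\Big\}\le2e^{-s^2/(2TM^2)}.\tag{8}
$$
Taylor's theorem and (8) show that Assumption 2 implies GHL's first-order assumption:
$$
\hat\theta_i-\theta_i=T^{-1}\sum_t\psi_{it}+R_i,\qquad ER_i^2\le C/T^2,\qquad E(\hat\sigma_i-\sigma_i)^2\le C/T.
$$
Under that assumption and Assumption 3, GHL prove the following facts, none of which uses an upper bound on $n$. See their Proposition 1 and its proof, Lemmas SB.1 and SB.3, Step 3 of the proof of Theorem 1, and the first display in Step 1 of the proof of Theorem 2.

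- **(F1)** $\tilde q_n-q_n=O(T^{-1/2})$ and $\hat q-\tilde q_n=O_p(r_n+T^{-1})$.
- **(F2)** Condition (3) holds with $x_n=\tilde q_n$ and $b=\sqrt{2/T}$.
- **(F3)** $H_n'(\tilde q_n)\asymp1$, $\hat F'(\tilde q_n)=H_n'(\tilde q_n)+o_p(1)$, and $\sup_{|x-\tilde q_n|\le T^{-1/2}}|\hat F''(x)|=O_p(\sqrt T)$.
- **(F4)** For a deterministic $V_n\asymp r_n^2$, we have $\{\hat F(\tilde q_n)-E\hat F(\tilde q_n)\}/\sqrt{V_n}\Rightarrow N(0,1)$ and $\widehat{\rm se}\,H_n'(\tilde q_n)/\sqrt{V_n}\to_p1$.

### B.1 Proof of Theorem 1

*Step 1: verify the rate conditions.* In both cases $J=o(T)$, $\Lambda_J^2/B\to0$ and $\Lambda_J\Delta_T=O(T^{-1/2})$. We also claim that, for some $\gamma<1/2$,
$$
(n/\sqrt T)^{1/2}\{(J/T)^{\gamma J}+\Lambda_J\Delta_T\}\to0.
$$
In case (a), take $\gamma=K/(2J)$. In case (b), $J=o(\log n)$. Hence $\sqrt n\,\Lambda_J\Delta_T\le e^{o(T)-cT}$, and eventually $(J/T)^{J/3}\le(T/\log n)^{-J/3}\le n^{-2/3}$. So $\gamma=1/3$ works.

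*Step 2: expand the estimating equation.* Apply Proposition 1 with $\lambda=2$ and $x_n=\tilde q_n$, using (F2). By Step 1, the bias (4) is $o(r_n)$ and the variance (5) is $o(r_n^2)$. Since $H_n(\tilde q_n)=\tau$,
$$
\hat F_{J,2}(\tilde q_n)-\tau=\hat F(\tilde q_n)-E\hat F(\tilde q_n)+o_p(r_n).
$$

*Step 3: locate the root.* Choose $\delta_n$ with $r_n+T^{-1}\ll\delta_n\ll T^{-1/2}$. By (6) and (F3), $\hat F_{J,2}'(x)=H_n'(\tilde q_n)+o_p(1)$ uniformly on $|x-\tilde q_n|\le\delta_n$. With probability tending to one, this interval contains exactly one root, at distance $O_p(r_n)$ from $\tilde q_n$. By (F1), it is the root nearest to $\hat q$. The mean value theorem gives
$$
\hat q_J-\tilde q_n=-\frac{\hat F(\tilde q_n)-E\hat F(\tilde q_n)}{H_n'(\tilde q_n)}+o_p(r_n),
$$
and (F4) yields the first conclusion.

*Step 4: center at $q_n$.* The lower counts in Assumption 3 bound $H_n'$ away from zero within any fixed multiple of $T^{-1/2}$ of $q_n$. Thus (F1) and Assumption 1 give $|\tilde q_n-q_n|\le C|H_n(q_n)-\tau|=o(r_n)$. ∎

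### B.2 Proof of Theorem 2

We construct two priors on $\mathcal F_a$ with almost the same law of the data but separated targets. We may assume $\varepsilon\le1/4$ and $\log n\ge\kappa T$ with $0<\kappa\le1/2$. Let $P_{\theta,v}$ give probabilities $(v+\theta^2\pm\theta)/2$ to $\pm1$ and the remaining mass to 0. Its mean is $\theta$ and its variance is $v$.

*Step 1: match $T$ moments of the variance.* Put $r=e^{-\kappa\varepsilon/4}$ and $a=(1-r)^2/8$. For $\omega\in[0,\pi]$, define
$$
v(\omega)=\tfrac18|1-re^{\mathrm i\omega}|^2\in[a,\tfrac12],\qquad \pi_\pm(\omega)=\{1\pm\cos((T+1)\omega)\}/\pi.
$$
Each probability under $P_{\theta,v(\omega)}^{\otimes T}$ is a polynomial of degree at most $T$ in $\cos\omega$. Its averages under the densities $\pi_+$ and $\pi_-$ therefore agree.

Write $\int v^{-1/2}\pi_\pm=M\pm\delta$, where $M=\pi^{-1}\int v^{-1/2}$ is a constant. The Taylor coefficients $e_j=4^{-j}\binom{2j}j$ of $(1-z)^{-1/2}$ lie in $[1/(2j+1),1]$. Multiplying the series at $z=re^{\mathrm i\omega}$ and $z=re^{-\mathrm i\omega}$ gives
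$$
\delta=\sqrt8\sum_{j\ge0}e_je_{j+T+1}r^{2j+T+1},\qquad \frac{r^{T+1}}{2T+3}\le\delta\le Cr^T.
$$
With $N=\lfloor n/\sqrt T\rfloor$, it follows that
$$
T\delta\to0,\qquad n^\varepsilon\delta^2/\sqrt T\to\infty,\qquad N\delta^2\to\infty,\qquad e^{T/5}\delta^2/\sqrt T\to\infty.
$$

*Step 2: construct exactly balanced arrays.* Let $k=\lceil n\tau\rceil$. Under prior $\pm$, use the following units:

- $k-1-N$ units with law $P_{-1/2,1/4}$, and $n-k-N$ units with law $P_{1/2,1/4}$;
- $N$ left units with laws $P_{-\delta/\sqrt T,v(\omega_i)}$, where $\omega_i\sim\pi_\mp$;
- $N$ right units with laws $P_{\delta/\sqrt T,v(\omega_i)}$, where $\omega_i\sim\pi_\pm$;
- one central unit with law $P_{x,1/4}$, where $x=z\delta/\sqrt T$ and $z\in[-1,1]$ is chosen below.

The $\omega_i$ are independent. Let $M_L$ and $M_R$ be the averages of $1/\sigma_i$ over the left and right units. Let $\mathcal H(z)$ be the value of $H_n(x)$ when the central unit is at $x$. This function is continuous and strictly increasing. The central unit contributes $1/2$, and each unit at $\pm1/2$ contributes its indicator up to $e^{-T/5}$. Expanding $\Phi$ at zero gives, uniformly in $z$ and the $\omega_i$,
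$$
\frac{2\sqrt\pi\,n}{N\delta}\{\mathcal H(z)-\tau\}=(z+1)M_L+(z-1)M_R+O\Big(\delta^2+\frac1{N\delta}+\frac{\sqrt Te^{-T/5}}\delta\Big).
$$
The remainder is $o(\delta)$ by Step 1. In large samples there is thus a unique root $z^*\in(-1,1)$, and
$$
z^*=\frac{M_R-M_L+o(\delta)}{M_L+M_R}.
$$
Set $z=z^*$. The central coefficient is then $q_n$, and $H_n(q_n)=\tau$. Exactly $N$ coefficients lie on each side within distance $T^{-1/2}$, and no others lie within distance $1/4$. Every realization therefore belongs to $\mathcal F_a$.

*Step 3: separate the targets.* Under prior $\pm$, we have $M_R=M\pm\delta+O_p(N^{-1/2})$ and $M_L=M\mp\delta+O_p(N^{-1/2})$. Hence
$$
q_n=\pm\frac{\delta^2}{M\sqrt T}\{1+o_p(1)\},
$$
so $\pm q_n>n^{-\varepsilon}$ with probability tending to one.

*Step 4: compare the data laws.* Let $P_\pm$ denote probability under the two priors. Replacing the central law by $P_{0,1/4}$ changes either law of the data by at most $CT\delta\to0$ in total variation. After this replacement, the two laws coincide by Step 1. Thus $P_+(\check q\le0)+P_-(\check q>0)\ge1-o(1)$, and Step 3 gives the first claim.

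For an interval with the stated coverage, both $P_+(\sup I>n^{-\varepsilon})$ and $P_-(\inf I<0)$ are at least $1-\alpha-o(1)$. The two events therefore hold together with $P_+$-probability at least $1-2\alpha-o(1)$. ∎

### B.3 Proof of Theorem 3

Write $\varrho_n=(nTb)^{-1/2}$, so that $\varrho_n^2=b/(n\lambda)$. Condition (7) gives $\lambda\to\infty$, $nb\to\infty$, $n/\sqrt T\to\infty$ and $b^\nu+n^{-1}\ll\varrho_n\ll b$. It also gives $\lambda\le T^{1-2/(2\nu+1)}$ eventually.

*Step 1: bound the smoothing bias.* Let $G(x,t)$ be the Lebesgue measure of $\{p:\theta(p)+t\sigma(p)\le x\}$. Near $(q,0)$, this set is a union of a fixed number of intervals, whose endpoints are $C^\nu$ by the implicit function theorem. Hence $G$ is $C^\nu$ there, with $G(q,0)=\tau$ and
$$
\partial_xG(q,0)=f_0:=\sum_{p\in\mathcal P}|\theta'(p)|^{-1}>0.
$$
Counting grid points in these intervals gives, uniformly near $(q,0)$,
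$$
n^{-1}\#\{i:\theta_i+t\sigma_i\le x\}=G(x,t)+O(n^{-1}).
$$
Taking $t=0$ yields $q_n=q+O(n^{-1})$, Assumption 3, and (3) at $x_n=q_n$.

Now take $t=\sqrt l\,bZ$ with $Z\sim N(0,1)$, expand in $t$, and take expectations. The event that $t$ leaves the neighborhood has probability $O(e^{-c/b^2})$, so
$$
H_{n,l\lambda}(q_n)=\tau+\sum_{m=1}^{L-1}\frac{\partial_t^{2m}G(q_n,0)}{2^mm!}(lb^2)^m+O(b^\nu+n^{-1}).\tag{9}
$$
Since $\sum_lc_l=1$ and $\sum_lc_ll^m=0$ for $1\le m<L$, we obtain $\sum_lc_lH_{n,l\lambda}(q_n)=\tau+o(\varrho_n)$.

*Step 2: remove the first-step bias.* Put $\mathcal K_\lambda(z)=\sum_lc_l\Phi(z/\sqrt{l-1/\lambda})$ and
$$
\bar F(x)=\sum_lc_l\hat F_{1,l\lambda}(x)=\frac1n\sum_i\mathcal K_\lambda\Big(\frac{x-\hat\theta_i}{b\hat\sigma_i}\Big).
$$
Apply Proposition 1 to each $l\lambda$, with $J=\nu$, $\eta_0=1/(2\nu+1)$ and $2\gamma>1-2/(2\nu+1)$. The bias (4) is $O(bT^{-(\nu-1)/2})=O(b^\nu)$, and the variance (5) is $o(\varrho_n^2)$. Together with (6), this gives
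$$
\hat F_{\rm S}(q_n)-\tau=\bar F(q_n)-E\bar F(q_n)+o_p(\varrho_n),\qquad \sup_{|x-q_n|\le b}|\hat F_{\rm S}'(x)-\bar F'(x)|=o_p(1).
$$

*Step 3: estimate the slope and variance.* Let $\chi$ and $\chi'$ be bounded in absolute value by $Ce^{-cz^2}$, and let $m\in\{0,1\}$. Uniformly for $|x-q_n|\le b$,
$$
\frac1{nb}\sum_i\sigma_i^{-m}\chi\Big(\frac{x-\theta_i}{b\sigma_i}\Big)\to\sum_{p\in\mathcal P}\frac{\sigma(p)^{1-m}}{|\theta'(p)|}\int\chi.\tag{10}
$$
Indeed, by (3), replacing the sum by an integral over $p$ costs $O(1/(nb))$. A change of variables near each point of $\mathcal P$ then gives the limit.

By Lemma D.2 and (3), substituting $(\hat\theta_i,\hat\sigma_i)$ in (10) costs $O_p(\lambda^{-1/2}+1/(Tb))=o_p(1)$ uniformly. Also, $|\mathcal K_\lambda'(z)-\mathcal K'(z)|\le C\lambda^{-1}e^{-cz^2}$, and (F1) gives $\hat q-q_n=o_p(b)$. With $v_0=\int(\mathcal K')^2\cdot\sum_{p\in\mathcal P}\sigma(p)/|\theta'(p)|$, we conclude that
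$$
\sup_{|x-q_n|\le b}|\hat F_{\rm S}'(x)-f_0|=o_p(1),\qquad \widehat{\rm se}_{\rm S}/\varrho_n\to_p\sqrt{v_0}/f_0.
$$

*Step 4: prove normality.* Let $d_i=(q_n-\theta_i)/(b\sigma_i)$ and $N_i=\sum_t\psi_{it}/(\sigma_i\sqrt T)$. The $N_i$ are independent and uniformly sub-Gaussian, with mean zero and variance one. Removing $R_i$ and the scale error from the $i$th summand of $\bar F(q_n)$ costs $O(T^{-1/2})$ in $L^2$. By Taylor's theorem, that summand therefore equals
$$
\mathcal K_\lambda(d_i)-\lambda^{-1/2}\mathcal K'(d_i)N_i
$$
up to an error of $L^2$ norm $O(T^{-1/2}+\lambda^{-1}e^{-cd_i^2})$. By independence, the average error has variance $O\{1/(nT)+b/(n\lambda^2)\}=o(\varrho_n^2)$.

The weights $\mathcal K'(d_i)$ are bounded, and (10) gives $\sum_i\mathcal K'(d_i)^2\sim nbv_0\to\infty$. Lyapunov's theorem and Step 2 yield $\{\hat F_{\rm S}(q_n)-\tau\}/\varrho_n\Rightarrow N(0,v_0)$. By Step 3, with probability tending to one, $[q_n-b,q_n+b]$ contains a unique root, and it is the one nearest to $\hat q$. The mean value theorem completes the proof. ∎

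## Appendix C. Proofs of propositions

### C.1 Proof of Proposition 1

Let $\varphi_i^\circ$ be (1) with $(\theta^\circ_{iS},\sigma^\circ_{iS})$ in place of the estimates. Let $E^*$ denote expectation over a $y$-subsample given the data, and define
$$
\Psi_i(x,y)=E^*\varphi_i^\circ(x,y,S).\tag{11}
$$
Unit $i$ contributes $\mathcal A_J\Psi_i+M_{iJ}+Q_{iJ}$ to $n\hat F_{J,\lambda}$. Here $M_{iJ}$ is the mean-zero error from replacing $E^*$ by $B$ draws, and $Q_{iJ}$ is the effect of replacing $\varphi_i^\circ$ by $\varphi_i$.

Put $e_i=\exp\{-c(x-\theta_i)^2/b^2\}$, and let $k\in\{0,1,2\}$. Apply Lemma D.2 with $\chi(d,s)=\partial_d^k\Phi(d/(s\sqrt{1-y/\lambda}))$, noting that $1-y/\lambda\in[1/4,1]$. This gives
$$
\|b^k\partial_x^kM_{iJ}\|_2\le\frac{C\Lambda_Je_i}{\sqrt{B\lambda}},\qquad \|Q_{iJ}\|_2\le C\Lambda_J\Delta_T,\qquad E|b^k\partial_x^kQ_{iJ}|\le C\Lambda_J\Delta_T(e_i+\Delta_T).
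$$
Next we telescope, as in Bernstein's converse theorem for polynomial approximation. By Lemma D.3 and $J=o(T)$,
$$
\|b^k\partial_x^k(\mathcal A_J-\mathcal A_1)\Psi_i\|_2\le e_i\sum_{j=1}^{J-1}(j/T)^{\gamma j}\le CT^{-\gamma}e_i.
$$

Condition (3) gives $n^{-1}\sum_ie_i=O(b)$ uniformly for $|x-x_n|\le b$. Also $\Delta_T=O(b)$. Averaging the bias bound in Lemma D.3 and the bound on $E|Q_{iJ}|$ proves (4). Independence across units and the $L^2$ bounds prove (5). Finally, on $I=[x_n-b,x_n+b]$,
$$
\sup_I|D'|\le\frac1{2b}\int_I|D'|+\int_I|D''|.
$$
Taking expectations and using the bounds for $k=1,2$ proves (6). ∎

### C.2 Proof of Proposition 2

Suppress $i$. In the analytic case, let $g^\circ(Z,d)=g(Z,\beta+d)$. Otherwise, let $g^\circ$ be the Taylor polynomial of this function of degree $k-1$. In both cases, $g^\circ$ is holomorphic and bounded on a polydisc of some fixed radius $2\delta_0$.

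*Step 1: construct $v_t$.* Use the Hilbert space of vector-valued power series $z(d)=\sum_\alpha z_\alpha d^\alpha$ with real coefficients and $\|z\|^2=\sum_\alpha|z_\alpha|^2\delta_0^{2|\alpha|}$. Let $v_t$ be the pair $(g^\circ,g^\circ g^{\circ\top})(Z_t,\cdot)$ minus its mean. Parseval's identity gives $\|v_t\|\le C$. For $|d|\le\delta_0/2$, Cauchy–Schwarz bounds $z(d)$ and its first two derivatives by $C\|z\|$.

*Step 2: construct $\vartheta$ and $\varsigma$.* For complex $z=(z_1,z_2)$, set
$$
m_z(d)=Eg^\circ(Z,d)+z_1(d),\qquad \Gamma(z,d)=\partial m_z(d)^\top Wm_z(d).
$$
Then $\Gamma(z,0)=O(\|z\|)$ and $\partial_d\Gamma=G^\top WG+O(\|z\|+|d|)$. Choose $\delta_1$, and then $\rho$, sufficiently small. For $\|z\|<\rho$, the map $d\mapsto d-(G^\top WG)^{-1}\Gamma(z,d)$ is a $1/2$-contraction of the complex ball $|d|\le\delta_1$. Its fixed point $d(z)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic, and real at real points. Moreover,
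$$
|d(z)|\le C\|z\|,\qquad |d-d(z)|\le C|\Gamma(z,d)|\quad\text{for }|d|\le\delta_1.
$$
Set $\vartheta(z)=a^\top d(z)$. Implicit differentiation gives $\psi_t=-a^\top Ag(Z_t,\beta)$.

Evaluate the variance formula at $d(z)$, with Jacobian $\partial m_z$ and covariance $E[g^\circ g^{\circ\top}]+z_2-m_zm_z^\top$. The result is holomorphic and equals $\sigma^2+O(\|z\|)$. Let $\varsigma(z)$ be its principal square root.

*Step 3: bound the remainder.* Condition (ii) and Hoeffding's inequality on a finite net of $\mathcal B$ show that $\hat d=\hat\beta_S-\beta$ satisfies $|\hat d|\le\delta_1$ outside an event of probability $Ce^{-cT}$. By (8), the same is true of $\|\bar v_S\|<\rho$. All estimates are bounded, so these exceptional events contribute at most $CTe^{-cT}$ to $\Delta_T^2$. Outside them, the first-order condition holds and the truncations are inactive.

In the analytic case, the first-order condition is $\Gamma(\bar v_S,\hat d)=0$. Hence $\hat\theta_S=\theta_S^\circ$ and $\hat\sigma_S=\sigma_S^\circ$.

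In the other case, the Taylor errors in $g$ and its Jacobian are $O(|\hat d|^k)$ and $O(|\hat d|^{k-1})$. Since $|m_{\bar v_S}(\hat d)|\le C(|\hat d|+\|\bar v_S\|)$,
$$
|\hat d-d(\bar v_S)|\le C|\Gamma(\bar v_S,\hat d)|\le C|\hat d|^{k-1}(|\hat d|+\|\bar v_S\|).
$$
For small $\delta_1$, this implies $|\hat d|\le C\|\bar v_S\|$. Therefore $|\hat\theta_S-\theta_S^\circ|\le C\|\bar v_S\|^k$ and $|\hat\sigma_S-\sigma_S^\circ|\le C\|\bar v_S\|^{k-1}$. The moment bounds implied by (8) finish the proof. ∎

## Appendix D. Supporting lemmas

Write $h=T^{-1/2}$. For a $y$-subsample $S$, put $\omega_t=y\mathbf 1\{t\in S\}$, so that $E\omega_t^k=y^{k-1}$ for $k\ge1$.

**Lemma D.1 (An expansion polynomial in $y$).** Let $U_1,\dots,U_T$ be independent elements of a separable real Hilbert space, independent of $S$, with $\|U_t\|\le C_0$. Put $X=h\sum_t(\omega_tU_t-EU_t)$. Let $f$ be holomorphic and bounded by $C_0$ on $\|z\|<\rho_1$, real at real points, with $f(0)=0$ and $\ell=Df(0)$. Let $Y$ be a real random variable equal to $f(hX)/h$ whenever $\|hX\|<\rho_1$. Fix $y_*\in\{0,1\}$ and put $e(y)=\operatorname{Var}\ell(X)-(y-y_*)$.

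There are $c,C$, depending only on $C_0$ and $\rho_1$, with the following property. Suppose an integer $j\ge1$ and real numbers $\xi,\Xi$ satisfy
$$
2j\le\Xi^2,\qquad h\Xi^3\le cj,\qquad |\xi|\le\Xi,\qquad \xi^2\sup_{y\in[1,3/2]}|e(y)|\le C_0h\Xi^3.
$$
Then there is a polynomial $P(\xi,y)$, of degree at most $2j-2$ in $y$, such that for all $y\in[1,3/2]$,
$$
\big|Ee^{\mathrm i\xi Y}-e^{-(y-y_*)\xi^2/2}P(\xi,y)\big|\le(Ch\Xi^3/j)^j+Ce^{-\Xi^2}.
$$
If $y_*=0$, all $EU_t$ equal the same vector $e_0$, and $f$ vanishes on multiples of $e_0$, then $P(\xi,0)=1$.

*Proof.* We attach a complex parameter $\zeta$ to the higher-order terms and use the following consequence of Cauchy's inequality twice. Here $c_1$ is a small constant, and $c\le c_1/2$.

(∗) Suppose $G$ is holomorphic with $|G(\zeta)|\le\exp(C|\zeta|h\Xi^3)$ on $|\zeta|\le c_1/(h\Xi)$. Then its Taylor polynomial of degree $j-1$ approximates $G(1)$ within $(C'h\Xi^3/j)^j$.

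To see this, use the radius $R=c_1j/(h\Xi^3)\in[2,c_1/(h\Xi)]$. The error is at most $2e^{Cc_1j}R^{-j}$.

*Step 1: expand the nonlinear part.* By Cauchy's inequality and polarization, $f(z)=\sum_{k\ge1}f_k(z,\dots,z)$, where the $f_k$ are $k$-linear forms with $\|f_k\|\le C^k$. Put $Q_\zeta=\sum_{k\ge2}(\zeta h)^{k-1}f_k(X,\dots,X)$. Then $e^{\mathrm i\xi Q_\zeta}=\sum_m\zeta^mR_m$, with $R_0=1$ and
$$
R_m=h^m\sum_{r=1}^m\frac{(\mathrm i\xi)^r}{r!}A_{m,r}(X,\dots,X),\qquad
A_{m,r}=\sum_{\substack{k_1+\dots+k_r=m+r\\k_1,\dots,k_r\ge2}}f_{k_1}\otimes\dots\otimes f_{k_r}.
$$
The form $A_{m,r}$ has order $m+r\le2m$ and norm at most $C^m$. For $1\le m<j$, the ratio $\Xi^{2r}/r!$ increases over $r\le m$. Consequently,
$$
h^m\sum_{r=1}^m\frac{\Xi^r}{r!}\|A_{m,r}\|(C\Xi)^{m+r}\le\frac{(C'h\Xi^3)^m}{m!}.\tag{12}
$$

By (8), $\|X\|\le C\Xi$ outside an event of probability $2e^{-4\Xi^2}$. When this bound holds, $Y=\ell(X)+Q_1$, and $|\xi Q_\zeta|\le C|\zeta|h\Xi^3$ on the disc in (∗). So (∗) applies to $e^{\mathrm i\xi Q_\zeta}$.

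For $d\le2j$, (8) also gives $(E\|X\|^{2d})^{1/2}\le(C\Xi)^d$. By (12), $\|\sum_{m<j}R_m\|_2\le e^{Ch\Xi^3}\le e^{\Xi^2}$. Using Cauchy–Schwarz on the exceptional event, we obtain
$$
\Big|Ee^{\mathrm i\xi Y}-\sum_{m<j}E[e^{\mathrm i\xi\ell(X)}R_m]\Big|\le(Ch\Xi^3/j)^j+Ce^{-\Xi^2}.\tag{13}
$$

*Step 2: express these expectations through cumulants.* Let $\Pi_k$ be the set of partitions of $\{1,\dots,k\}$. For $k\ge2$, the $k$th cumulant tensor of the centered element $X$ is
$$
\kappa_k=h^k\sum_t\sum_{\pi\in\Pi_k}(-1)^{|\pi|-1}(|\pi|-1)!\,y^{k-|\pi|}\bigotimes_{V\in\pi}EU_t^{\otimes V}.\tag{14}
$$
Tensors carry the projective norm, so $|\langle A,\kappa\rangle|\le\|A\|\|\kappa\|$ for every bounded multilinear form $A$. Since $\sum_\pi|\pi|!\le2^kk!$, we have $\|\kappa_k\|\le k!C^kh^{k-2}$.

Write $\kappa_k[\ell^m]$ for contraction with $\ell$ in $m$ positions. For $d\ge1$ and a $d$-linear form $A$, define
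$$
\mathcal C_\zeta=-\frac{\zeta\xi^2e(y)}2+\sum_{k\ge3}\zeta^{k-2}\frac{(\mathrm i\xi)^k}{k!}\kappa_k[\ell^k],\qquad
\kappa_d^\zeta=\sum_{k\ge\max(d,2)}\zeta^{k-2}\frac{(\mathrm i\xi)^{k-d}}{(k-d)!}\kappa_k[\ell^{k-d}],
$$
$$
\mathcal M_\zeta(A)=\sum_{\pi\in\Pi_d}\Big\langle A,\bigotimes_{V\in\pi}\kappa^\zeta_{|V|}\Big\rangle.
$$
Extend $\mathcal M_\zeta$ linearly to the $R_m$, with $\mathcal M_\zeta(1)=1$.

The identity $Ee^{a(X)}=\exp\sum_{k\ge2}\kappa_k[a^k]/k!$ holds for complex linear functionals $a$ with $h\|a\|$ sufficiently small. Differentiating it $d$ times at $a=\mathrm i\xi\ell$ gives
$$
E[e^{\mathrm i\xi\ell(X)}A(X,\dots,X)]=e^{-(y-y_*)\xi^2/2}e^{\mathcal C_1}\mathcal M_1(A)
$$
when $A$ is a product of linear forms. Finite-dimensional projection and dominated convergence extend this to all bounded $A$. The sum in (13) thus equals $e^{-(y-y_*)\xi^2/2}G(1)$, where
$$
G(\zeta)=e^{\mathcal C_\zeta}\sum_{m<j}\zeta^m\mathcal M_\zeta(R_m).
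$$

*Step 3: bound $G$.* Let $|\zeta|\le c_1/(h\Xi)$. Using $k!/(k-d)!\le2^kd!$ and summing geometric series gives
$$
|\mathcal C_\zeta|\le C|\zeta|h\Xi^3,\qquad \|\kappa_1^\zeta\|\le C\Xi,\qquad \|\kappa_d^\zeta\|\le d!C^d(c_1/\Xi)^{d-2}\quad(d\ge2).
$$
For $d\le2j$, take $s=d/\Xi\le\Xi$. The exponential formula for set partitions yields
$$
\sum_{\pi\in\Pi_d}\prod_{V\in\pi}\|\kappa_{|V|}^\zeta\|\le\frac{d!}{s^d}\exp\Big(\sum_{k\ge1}\frac{\|\kappa_k^\zeta\|s^k}{k!}\Big)\le\frac{d!}{s^d}e^{C\Xi s+Cs^2}\le(C'\Xi)^d.
$$
By (12), $|G(\zeta)|\le\exp(C|\zeta|h\Xi^3)$. Let $P(\xi,y)$ be the Taylor polynomial of $G$ of degree $j-1$, evaluated at $\zeta=1$. The error bound follows from (∗) and (13).

*Step 4: find the degree and the value at zero.* Each Taylor coefficient of $G$ is a polynomial in $(\xi,y)$. We count its degree in $y$.

- For $k\ge3$, each $\kappa_k$ carries $\zeta^{k-2}$ and has degree at most $k-1\le2(k-2)$.
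- The affine function $e(y)$ carries $\zeta$.
- The affine tensor $\kappa_2$ otherwise occurs only inside $\mathcal M_\zeta(R_m)$. It occurs at most once per block, hence at most $2m$ times, and this term carries $\zeta^m$.

The coefficient of $\zeta^a$ therefore has degree at most $2a$.

At $y=0$, only the partition into singletons survives in (14). Under the additional hypotheses, each $\kappa_k$ is then a multiple of $e_0^{\otimes k}$, and $f_k(e_0,\dots,e_0)=0$ for every $k\ge1$. Hence $e(0)=0$, and all coefficients of $\mathcal C_\zeta$ and of $\mathcal M_\zeta(R_m)$, $m\ge1$, vanish. This gives $P(\xi,0)=1$. ∎

**Lemma D.2 (Gaussian envelopes).** Suppose Assumption 2 holds. Let $S$ be a $y$-subsample, $2\le\lambda\le T$, $b=\sqrt{\lambda/T}$ and $d=(x-\theta_i)/b$. Let $\chi(z,s)$ be bounded by $C$, with gradient bounded by $Ce^{-cz^2}$, for $z\in\mathbb R$ and $s$ in the range $[c,C]$ of the scales. Put
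$$
\hat\chi=\chi\big((x-\hat\theta_{iS})/b,\hat\sigma_{iS}\big),\qquad \chi^\circ=\chi\big((x-\theta^\circ_{iS})/b,\sigma^\circ_{iS}\big).
$$
Then
$$
\|\hat\chi-\chi^\circ\|_2\le C\Delta_T,\qquad E|\hat\chi-\chi^\circ|\le C\Delta_T(e^{-cd^2}+\Delta_T),\qquad \|\chi^\circ-\chi(d,\sigma_i)\|_2\le C\lambda^{-1/2}e^{-cd^2}.
$$
The bounds persist if each difference is replaced by its supremum over evaluation points within $b$ of $x$.

*Proof.* By (8), $V=\sqrt T(|\theta^\circ_{iS}-\theta_i|+|\sigma^\circ_{iS}-\sigma_i|)$ is uniformly sub-Gaussian. Put $\Omega=\sup_{|t|\le V+2}e^{-c(d+t)^2}$. Splitting at $V=|d|/2$ gives $\|(1+V)\Omega\|_2\le Ce^{-c'd^2}$. The third difference is at most $C\lambda^{-1/2}V\Omega$, which proves its bound.

Let $R=\sqrt T|\hat\theta_{iS}-\theta^\circ_{iS}|+|\hat\sigma_{iS}-\sigma^\circ_{iS}|$. Hoeffding's inequality gives $P(|S|<T/2)\le e^{-T/18}\le\Delta_T^2$, so $ER^2\le C\Delta_T^2$. The first bound follows from $|\hat\chi-\chi^\circ|\le CR$. The second follows from $|\hat\chi-\chi^\circ|\le CR\Omega+C\mathbf 1\{R>1\}$, by the Cauchy–Schwarz and Markov inequalities. These pointwise bounds also hold for the suprema. ∎

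**Lemma D.3 (Extrapolation for one unit).** Suppose Assumption 2 holds, and fix $\gamma\in(0,1/2)$ and $\eta_0\in(0,1)$. Let $\Psi_i$ be given by (11), $u=\sqrt T(x-\theta_i)/\sigma_i$ and $b=\sqrt{\lambda/T}$. There is $c>0$ such that, for $1\le j\le cT$, $2\le\lambda\le(T/j)^{1-\eta_0}$, $k\in\{0,1,2\}$ and all $x$,
$$
\big|\mathcal A_jE\Psi_i-\Phi(u/\sqrt\lambda)\big|+\big\|b^k\partial_x^k(\mathcal A_{j+1}-\mathcal A_j)\Psi_i\big\|_2\le(j/T)^{\gamma j}e^{-cu^2/\lambda}.\tag{15}
$$

*Proof.* Suppress $i$. Since $\gamma<1/2$ is arbitrary and $j/T$ is small, factors $C^j$ can be absorbed by first proving a bound with a larger $\gamma$.

*Step 1: bound the tails.* For every fixed $k\ge0$, the third bound in Lemma D.2 gives
$$
\|b^k\partial_x^k\Psi-\mathbf 1\{k=0,\ u\ge0\}\|_2\le C_ke^{-cu^2/\lambda}.
$$
The extrapolation weights sum to one. Hence the left side of (15) is at most
$$
C_k\Lambda_je^{-cu^2/\lambda}.\tag{16}
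$$
Steps 2–4 prove (15) for $k=0$ without the exponential factor.

Choose $\eta\in(0,\eta_0]$ with $(1-5\eta)/2>\gamma$, and put $\Xi^2=j(T/j)^\eta$. Then $h\Xi\sqrt\lambda\le1$ and $h\Xi^3/j=(j/T)^{(1-3\eta)/2}$. For any fixed $C,c'>0$ and sufficiently small $j/T$,
$$
C\Lambda_j\big\{\Xi^2(Ch\Xi^3/j)^j+e^{-c'\Xi^2}\big\}\le(j/T)^{\gamma j}.\tag{17}
$$
By (16) and (17), we may assume $|u|\le\sqrt\lambda\,\Xi$.

*Step 2: pass to characteristic functions.* Now $|x-\theta|\le C$, so $g(z)=\{x-\theta-\vartheta(z)\}/\varsigma(z)$ is holomorphic and uniformly bounded on $\|z\|<\rho$. Also,
$$
Dg(0)v_t=-\psi_t/\sigma+O(h\Xi\sqrt\lambda).\tag{18}
$$
Let $\mathcal T=\sqrt T(x-\theta_S^\circ)/\sigma_S^\circ$ and $I=[e^{-\Xi^2}/\sqrt\lambda,\ \Xi/\sqrt\lambda]$. For real $z$ and $0\le y\le3/2$, Fourier inversion gives
$$
\Phi\Big(\frac z{\sqrt{\lambda-y}}\Big)=\frac12+\frac1\pi\int_I\operatorname{Im}(e^{\mathrm i\xi z})\,e^{-(\lambda-y)\xi^2/2}\frac{d\xi}\xi+O\Big(\frac{|z|}{\sqrt\lambda}e^{-\Xi^2}+e^{-\Xi^2/8}\Big).\tag{19}
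$$
Here we used $|\sin\xi z|\le\xi|z|$ below $I$ and $\lambda-y\ge\lambda/4$ above it. Note that $\int_Id\xi/\xi\le2\Xi^2$. Write $\delta=\Xi^2(Ch\Xi^3/j)^j+e^{-\Xi^2/8}$.

*Step 3: bound the bias.* Apply Lemma D.1 with
$$
U_t=(1,v_t),\qquad f(z_0,z_1)=g\big(z_1/(1+z_0)\big)-g(0),\qquad \rho_1=\min(1,\rho)/4,\qquad y_*=0.
$$
Writing $X=(X_0,X_1)$, we have $1+hX_0=y|S|/T$ and $\bar v_S=hX_1/(1+hX_0)$. Thus $\|hX\|<\rho_1$ implies $|S|\ge T/2$ and $\|\bar v_S\|\le\rho/3$. We may therefore take $Y=\mathcal T-u$.

By (18), $e(y)=O(h\Xi\sqrt\lambda)$, so the hypotheses of the lemma hold for $\xi\in I$. The function $f$ vanishes on multiples of $EU_t=(1,0)$, so $P(\xi,0)=1$. Also $E|\mathcal T|\le C\sqrt\lambda\,\Xi$. By (19), $E\Psi(x,y)$ is within $C\delta$ of
$$
\mathcal Q(y)=\frac12+\frac1\pi\int_I\operatorname{Im}\{e^{\mathrm i\xi u}P(\xi,y)\}\,e^{-\lambda\xi^2/2}\frac{d\xi}\xi
$$
for $y\in[1,3/2]$. The Gaussian factors depending on $y$ have canceled, so $\mathcal Q$ is a polynomial of degree at most $2j-2$. By (19) at $y=0$, we have $\mathcal A_j\mathcal Q=\mathcal Q(0)=\Phi(u/\sqrt\lambda)+O(\delta)$. The first term of (15) is therefore at most $C\Lambda_j\delta$.

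*Step 4: compare successive orders.* Let $\bar v$ be the full-sample mean. By (8), outside an event of probability $4e^{-\Xi^2}$,
$$
\|\bar v\|+\Big|T^{-1}\sum_t\psi_t^2-\sigma^2\Big|\le Ch\Xi\le\rho/3.
$$
Condition on data satisfying this bound. Apply Lemma D.1 with the same $\rho_1$ and
$$
U_t=(1,v_t-\bar v),\qquad f(z_0,z_1)=g\big(\bar v+z_1/(1+z_0)\big)-g(\bar v),\qquad y_*=1.
$$
Now $\bar v_S=\bar v+hX_1/(1+hX_0)$, so we may take $Y=\mathcal T-\sqrt Tg(\bar v)$. By (18),
$$
\operatorname{Var}^*\ell(X)=\frac{y-1}T\sum_t\{Dg(\bar v)(v_t-\bar v)\}^2=y-1+O(h\Xi\sqrt\lambda).
$$
Moreover, $E^*|\mathcal T|\le C(|u|+\sqrt T\|\bar v\|+E^*\|X\|)\le C\sqrt\lambda\,\Xi$.

In (19), the Gaussian factors now combine to $e^{-(\lambda-1)\xi^2/2}$, which is again free of $y$. Hence $\Psi(x,\cdot)$ is within $C\delta$ of a data-dependent polynomial of degree at most $2j-2$. The operator $\mathcal A_{j+1}-\mathcal A_j$ annihilates this polynomial. On the exceptional event, use $0\le\Psi\le1$. We obtain
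$$
\|(\mathcal A_{j+1}-\mathcal A_j)\Psi\|_2\le C\Lambda_j\delta.
$$
By (17), both terms in (15) with $k=0$ are at most $(j/T)^{\gamma j}$, uniformly in $x$.

*Step 5: restore the derivatives and the envelope.* The Landau–Kolmogorov inequality on $\mathbb R$ states that
$$
\|\chi^{(k)}\|_\infty\le C_m\|\chi\|_\infty^{1-k/m}\|\chi^{(m)}\|_\infty^{k/m},\qquad k<m.
$$
Apply it to $\chi(t)=E[V(\mathcal A_{j+1}-\mathcal A_j)\Psi(bt,\cdot)]$, for arbitrary $V$ with $\|V\|_2=1$. Use Step 4 for $\chi$ and (16) for $\chi^{(m)}$. For $k\le2$, the left side of (15) is then at most $C_m^j(j/T)^{\gamma j(1-2/m)}$.

Finally, take the geometric mean of this bound and (16), with weights $1-1/m$ and $1/m$. Since $m$ can be any large fixed integer and $\gamma$ can be arbitrarily close to $1/2$, (15) follows. ∎

## References

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

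Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Durot, C. and D. Mukherjee (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Galvao, A. F., U. Hounyo and J. Lin (2026). Quantiles of heterogeneous coefficients in observed populations. arXiv:2605.01923.

Jiao, J. and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory* 66.

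Jochmans, K. and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40.

Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Schucany, W. R., H. L. Gray and D. B. Owen (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66.

Schucany, W. R. and J. P. Sommers (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association* 72.

Stefanski, L. A. and J. M. Bay (1996). Simulation extrapolation deconvolution of finite population cumulative distribution function estimators. *Biometrika* 83.

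Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.
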